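\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Entropy of the Bell Output of Conjugate Random Quantum Channels
without Weingarten Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Collins and Nechita on the output
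entropy of a Haar random channel tensored with its conjugate, for a maximally
entangled input. The input dimension is taken asymptotically proportional to
the output dimension $n\to\infty$. If the ancilla dimension $k$ tends to
infinity, at any rate, one comparison with a real Gaussian matrix shows that
the entropy is $2\log\min(n,k)-\frac12\min(n/k,k/n)^2+o(1)$, almost surely and
in mean. For fixed $k$, the limit follows from a covariance computation and
concentration of measure.
\end{abstract}

\section{Introduction}

Random channels supplied the first counterexample to the additivity of the
minimum output von Neumann entropy. This example, due to Hastings
\cite{hastings}, and the earlier ones of Hayden and Winter for R\'enyi entropies
\cite{hw}, pair a channel $\Phi$ with its complex conjugate $\ol\Phi$ and feed
the pair a Bell state. The output $Z$ always has a large eigenvalue, which gives
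an upper bound on its entropy $H(Z)$. To find the actual value of $H(Z)$, one
must also control the small eigenvalues.

Collins and Nechita did this for channels defined by Haar isometries. Their main
result \cite[Theorem 5.1]{cn} determines $H(Z)$ up to $o(1)$ when input and
output have dimension $n$ and the ancilla has dimension $k\sim cn^d$, for all
$c>0$ and $d\geq0$. The cases $d=0$ and $d=1$ come from their papers \cite{cn1}
and \cite{cn3}. The proofs use Weingarten calculus to write the moments of $Z$
as sums over pairs of permutations, whose dominant terms are found separately in
each range of $d$. The small eigenvalues are reached through a second expansion,
for a compression of $Z$, in which terms of high order must be shown to cancel.

Here we prove the whole theorem without these expansions. The spectrum of $Z$
consists of the squared singular values of a real $n^2\times k^2$ matrix,
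obtained by realigning a random projection. One entry of this matrix is
deterministic. When $k\to\infty$, the rest is close to a sum of many independent
matrices, each with centered, uncorrelated entries of equal variance. By the
moment proof of the central limit theorem, such a sum has the same limiting
moments as a Gaussian matrix. For an input dimension asymptotically proportional
to $n$, this yields
\[
H(Z)=2\log\min(n,k)-\frac{\min(n,k)^2}{2\max(n,k)^2}+o(1)
\qquad (n,k\to\infty),
\]
which contains all the cases $d>0$. The only combinatorial step is a crude count
of words. From random matrix theory we use the Marchenko--Pastur theorem and the
norm bound for matrices with independent Gaussian entries, and concentration on
the unitary group. No result of \cite{cn,cn1,cn3} is used.

The ingredients have precedents. Aubrun and Nechita \cite{an} found the singular
value distribution of a realigned Wishart matrix by graphical Wick calculus; for
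$n=k$, their Theorem 2.1 contains the limit \eqref{eq:S} below. Comparing a Haar
isometry with a Gaussian matrix through the polar decomposition and Jensen's
inequality is a known device, see \cite{pisier,gjn}. The form we use, with a mean
square error bound followed by concentration, was applied by Pawela, Pucha{\l}a
and \.Zyczkowski \cite{ppz} to the output of a single channel on the maximally
mixed state. The word count is classical, and was used for random channels by
Lancien, Oliveira Santos and Youssef \cite{loy}. It gives an elementary case of
the universality principle of Brailovskaya and van Handel \cite{bvh}. Treating
entropy as a Lipschitz function follows Hayden, Leung and Winter \cite{hlw}. For
a related ensemble with bounded output dimension, the Bell output is computed
from second moments in \cite{llnw}. Finally, $H(Z)$ is an operator entanglement
entropy, a type of quantity studied with free probability in \cite{dp}. Our
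contribution is to combine these ideas into a single short proof. Realigning in
Hermitian bases makes the Gaussian model a matrix with independent real entries,
so that no sum over permutations or pairings has to be evaluated.

Section \ref{sec:tools} presents the model and the tools, and applies them to a
fixed ancilla. Section \ref{sec:growing} describes the eigenvalues when the
ancilla grows. The entropy theorem is stated in full and proved in Section
\ref{sec:entropy}.

\section{The output as a Gram matrix: tools and a first application}
\label{sec:tools}

Throughout, $n\to\infty$, and $k=k_n$, $m=m_n$ are positive integers with
\begin{equation}\label{eq:standing}
m\leq nk,\qquad m/n\to b\in(0,\infty).
\end{equation}
We put
\[
N=nk,\qquad t=m/N,\qquad r=\min(n,k),\qquad \ell=\max(n,k).
\]
Let $V:\C^m\to\C^n\otimes\C^k$ consist of the first $m$ columns of a Haar unitary
$U\in\U(N)$. The channel is $\Phi(\rho)=\Tr_k(V\rho V^*)$, and $\ol\Phi$ is
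defined in the same way from $\ol V$. With
$\Omega=m^{-1/2}\sum_{j=1}^m e_j\otimes e_j$, we study
\[
Z=[\Phi\otimes\ol\Phi](\Omega\Omega^*),\qquad
H(Z)=-\sum_i\lambda_i\log\lambda_i,
\]
where $\lambda_1\geq\dots\geq\lambda_{n^2}$ are the eigenvalues of $Z$ and
logarithms are natural. Almost sure statements hold for any joint law of the
channels for different $n$.

We write $s_1(A)\geq s_2(A)\geq\cdots$ for the singular values of a matrix,
$\|A\|$ for its operator norm and $\|A\|_q$ for its Schatten norms. The letter
$p$ denotes a fixed positive integer, and $C_p$ a constant depending only on $p$.

\subsection{Classical facts}\label{sec:facts}

\emph{Singular values.} For matrices of the same size, the inequalities of Mirsky
and Weyl \cite[Chapter 3]{hj} give
\begin{gather}
\sum_i\big(s_i(A)-s_i(B)\big)^2\leq\|A-B\|_2^2,\label{eq:mirsky}\\
s_{i+1}(A)\leq s_i(B)\quad\text{if }\rank(A-B)\leq1.\label{eq:weyl}
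\end{gather}

\emph{Gaussian matrices.} Let $\Gamma$ be a $q\times q'$ matrix of independent
real standard Gaussians, with $q\leq q'$. For $u\geq0$ one has
$\Prob(\|\Gamma\|\geq\sqrt q+\sqrt{q'}+u)\leq e^{-u^2/2}$
\cite[Theorem II.13]{ds}, and therefore
\begin{equation}\label{eq:norm}
\E\|\Gamma\|^{2p}\leq C_p\,(q')^p.
\end{equation}
For $0<y\leq1$, the Marchenko--Pastur law of mean $1$ and ratio $y$ is
\[
d\mu_y(x)=\frac{\sqrt{4y-(x-1-y)^2}}{2\pi xy}\,
\mathbf 1_{|x-1-y|\leq2\sqrt y}\,dx,
\]
and we set $\mu_0=\delta_1$. If $q\to\infty$ and $q/q'\to y\in[0,1]$, the mean
eigenvalue distribution of $\Gamma\Gamma^{\mathsf T}/q'$ converges weakly to
$\mu_y$. For $y>0$ this is the theorem of \cite{mp}. For $y=0$ it holds because
that distribution has mean $1$ and variance $(q+1)/q'$. By \eqref{eq:norm}, the
moments converge too:
\begin{equation}\label{eq:mp}
\frac1q\,\E\big\|\Gamma/\sqrt{q'}\big\|_{2p}^{2p}\longrightarrow\int x^p\,d\mu_y.
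\end{equation}
We also need the integral behind Page's formula \cite{page},
\begin{equation}\label{eq:page}
\int x\log x\,d\mu_y(x)=\frac y2 .
\end{equation}
To check it for $y>0$, put $x=|1+\sqrt y\,e^{i\theta}|^2$ with
$\theta\in[0,\pi]$. Then $x\,d\mu_y$ becomes $\pi^{-1}(1-\cos2\theta)\,d\theta$,
and $\log x=2\sum_{j\geq1}(-1)^{j+1}y^{j/2}\cos(j\theta)/j$ in $L^2[0,\pi]$. Only
the term $j=2$ contributes.

\emph{Concentration.} There is a universal $\kappa>0$ such that, if $N\geq3$ and
$f:\U(N)\to\R$ is $L$-Lipschitz for $\|\cdot\|_2$, then
\cite[Theorem 5.17]{meckes}
\begin{equation}\label{eq:conc}
\Prob\big(|f(U)-\E f(U)|\geq u\big)\leq2\exp(-\kappa Nu^2/L^2),\qquad u>0.
\end{equation}

\subsection{Realignment in Hermitian bases}

Fix bases $(A_\alpha)$ of $\M_n(\C)$ and $(B_\beta)$ of $\M_k(\C)$ which consist
of Hermitian matrices and are orthonormal for the Hilbert--Schmidt product, with
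$A_1=I/\sqrt n$ and $B_1=I/\sqrt k$. For a Hermitian operator $K$ on
$\C^n\otimes\C^k$, define the real $n^2\times k^2$ matrix
\[
R(K)_{\alpha\beta}=\Tr\big[K(A_\alpha\otimes B_\beta)\big].
\]
The map $R$ is linear and preserves $\|\cdot\|_2$. Also $R(I)=\sqrt N\,J$, where
$J$ has a $1$ in position $(1,1)$ and zeros elsewhere. Let $P=VV^*$, a projection
of rank $m$, and set
\begin{equation}\label{eq:M}
M=\frac{R(P)}{\sqrt m}=\sqrt t\,J+\frac Xr,
\qquad\text{where}\quad X=\frac r{\sqrt m}\,R(P-tI).
\end{equation}
Note that $\|M\|_2=1$ and $M_{11}=\sqrt t$.

\begin{lemma}\label{lem:gram}
The state $Z$ is unitarily equivalent to $MM^{\mathsf T}$. Thus
$\lambda_i=s_i(M)^2$ for $i\leq r^2$, and $\lambda_i=0$ for $i>r^2$.
\end{lemma}

\begin{proof}
Use the unitary identification $v\otimes\ol w\mapsto vw^*$ to regard the two
output spaces together as $\M_n(\C)$, and the two ancilla spaces together as
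$\M_k(\C)$. The vector
$(V\otimes\ol V)\Omega=m^{-1/2}\sum_jVe_j\otimes\ol{Ve_j}$ becomes
\[
\frac P{\sqrt m}=\sum_{\alpha,\beta}M_{\alpha\beta}\,A_\alpha\otimes B_\beta.
\]
Its reduced state on the first factor is $Z$, and has matrix $MM^{\mathsf T}$ in
the basis $(A_\alpha)$.
\end{proof}

In particular $\lambda_1\geq M_{11}^2=t$, which is the bound of Hayden and Winter
\cite{hw}. The next lemma reduces all our almost sure statements to statements
about expectations.

\begin{lemma}\label{lem:conc}
For each $n$, let $F$ be a real function on the unit sphere of
$(\R^{n^2\times k^2},\|\cdot\|_2)$ with Lipschitz constant at most $2\sqrt N$.
Then $F(M)-\E F(M)\to0$ almost surely and in $L^1$.
\end{lemma}

\begin{proof}
The map $U\mapsto P$ is $2$-Lipschitz, so $U\mapsto F(M)$ is
$4\sqrt{N/m}$-Lipschitz. By \eqref{eq:conc}, a deviation of size $u$ has
probability at most $2\exp(-\kappa mu^2/16)$. Since $m\sim bn$, this bound is
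summable in $n$ for each $u>0$, and its integral over $u$ tends to zero.
\end{proof}

\subsection{First application: an ancilla of fixed dimension}

The following result was first proved in \cite{cn1}.

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:standing} with $k$ fixed, and let $\tau=b/k$. Almost surely,
\[
\lambda_1\to\tau+\frac{1-\tau}{k^2},\qquad
\lambda_i\to\frac{1-\tau}{k^2}\quad(2\leq i\leq k^2).
\]
\end{theorem}

\begin{proof}
The entries $M_{\alpha\beta}$ with $(\alpha,\beta)\neq(1,1)$ are the coordinates
of $(P-tI)/\sqrt m$ in an orthonormal basis of the traceless Hermitian matrices.
This random vector has squared norm $1-t$, and its law is invariant under
conjugation by $\U(N)$. That action is irreducible and nontrivial, so the mean is
zero and the covariance operator is scalar. These $N^2-1$ entries are therefore
centered and uncorrelated, with variance $\sigma^2=(1-t)/(N^2-1)$. Hence
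\[
\E\,M^{\mathsf T}M=\diag\big(t+(n^2-1)\sigma^2,\ n^2\sigma^2,\ \dots,\
n^2\sigma^2\big).
\]
Here $t\to\tau$ and $n^2\sigma^2\to(1-\tau)/k^2$. Each of the $k^4$ entries of
$M^{\mathsf T}M$ is a $2$-Lipschitz function of $M$ on the unit sphere. By Lemma
\ref{lem:conc}, $M^{\mathsf T}M$ converges almost surely to the limit of its
mean, and Lemma \ref{lem:gram} gives the claim.
\end{proof}

\section{Growing ancilla dimension}\label{sec:growing}

In this section we assume, in addition to \eqref{eq:standing}, that
\begin{equation}\label{eq:growing}
k\to\infty,\qquad r^2/\ell^2\to y\in[0,1].
\end{equation}
Then $r\to\infty$ and $t\sim b/k\to0$. If $k\sim cn^d$ with $d>0$, we have
$y=\min(c^2,c^{-2})$ for $d=1$, and $y=0$ otherwise.

We begin with the moments of the centered matrix $X$ of \eqref{eq:M}. Since the
deterministic entry has been removed, there is no large term to cancel.

\begin{proposition}\label{prop:moments}
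Under \eqref{eq:standing} and \eqref{eq:growing}, for every $p\geq1$,
\[
\frac1{r^2}\,\E\|X\|_{2p}^{2p}\longrightarrow\int x^p\,d\mu_y .
\]
\end{proposition}

\begin{proof}
For random $n^2\times k^2$ matrices we use the norms
$\|A\|_{L^q}=(r^{-2}\,\E\|A\|_q^q)^{1/q}$. Let $g_1,\dots,g_m$ be independent
standard complex Gaussian vectors in $\C^n\otimes\C^k$, so that
$\E g_jg_j^*=I$, and put
\[
Y_j=\frac1\ell\,R(g_jg_j^*-I),\qquad S=\frac1{\sqrt m}\sum_{j=1}^mY_j .
\]
We find the limiting moments of $S$, and then show that $X$ can be coupled
closely to $S$.

\medskip\noindent\emph{Step 1: one summand.}
Write $g=g_1$. For Hermitian $K$, the variable $g^*Kg$ has mean $\Tr K$ and
variance $\Tr K^2$, as one sees by diagonalizing $K$. By polarization, the
covariance of $g^*Kg$ and $g^*K'g$ is $\Tr KK'$. As the $A_\alpha\otimes B_\beta$
are orthonormal, the entries of $Y_1$ are centered and uncorrelated, with
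variance $\ell^{-2}$. So $Y_1$ has the same mean and covariance as $\Gamma/\ell$,
where $\Gamma$ is an $n^2\times k^2$ matrix of independent real standard
Gaussians.

Let $\hat g$ be the $n\times k$ matrix of coordinates of $g$. For Hermitian $A$
and $B$,
\[
|g^*(A\otimes B)g|=|\Tr(\hat g^*A\hat gB^{\mathsf T})|
\leq\|\hat g\|^2\,\|A\|_2\|B\|_2,
\]
which says that $\|R(gg^*)\|\leq\|\hat g\|^2$. Since $\|R(I)\|=\sqrt N\leq\ell$,
we get $\|Y_1\|\leq1+\|\hat g\|^2/\ell$. Applying \eqref{eq:norm} to the real and
imaginary parts of $\hat g$, and to $\Gamma$ (transposed if necessary), gives
\begin{equation}\label{eq:summand}
\E\|Y_1\|^{2p}\leq C_p,\qquad \E\|\Gamma/\ell\|^{2p}\leq C_p .
\end{equation}

\medskip\noindent\emph{Step 2: the sum.}
Expanding $\Tr(SS^{\mathsf T})^p$ gives a sum over words,
\[
\|S\|_{L^{2p}}^{2p}=\frac1{m^p}\sum_{w\in\{1,\dots,m\}^{2p}}\frac1{r^2}\,
\E\Tr\big(Y_{w_1}Y_{w_2}^{\mathsf T}\cdots Y_{w_{2p-1}}Y_{w_{2p}}^{\mathsf T}\big).
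\]
Replace the $Y_j$ by independent copies of $\Gamma/\ell$. Then $S$ is replaced by
a matrix with the law of $\Gamma/\ell$. We compare the two expansions term by
term, using independence.
\begin{itemize}
\item If some letter occurs exactly once in $w$, both terms vanish.
\item If every letter of $w$ occurs exactly twice, the two terms are equal,
because they depend only on the covariance of the entries of a summand.
\item Any other word has at most $p-1$ distinct letters, so there are at most
$p^{2p}m^{p-1}$ such words. The product under the trace has rank at most $r^2$.
By H\"older's inequality and \eqref{eq:summand}, both terms are at most $C_p$ in
absolute value.
\end{itemize}
Together with \eqref{eq:mp} for $q=r^2$ and $q'=\ell^2$, this proves
\begin{equation}\label{eq:S}
\|S\|_{L^{2p}}^{2p}=\|\Gamma/\ell\|_{L^{2p}}^{2p}+O(1/m)
\longrightarrow\int x^p\,d\mu_y .
\end{equation}

\medskip\noindent\emph{Step 3: back to the projection.}
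Let $G$ be the $N\times m$ matrix with columns $g_j$. The matrix $T=G^*G$ is
almost surely invertible. Multiplying $G$ on the left by a fixed unitary
preserves its law and leaves $T$ unchanged. Hence $GT^{-1/2}$ is a Haar isometry
independent of $T$, and we may take it as $V$. Since
$\sum_jg_jg_j^*=VTV^*$ and $N=r\ell$,
\[
S=\frac r{\sqrt m}\,R\Big(\frac{VTV^*}N-tI\Big),\qquad
S-X=\frac r{\sqrt m}\,R\Big(V\Big(\frac TN-I\Big)V^*\Big).
\]
Each of the $m^2$ entries of $T/N-I$ has mean $0$ and variance $1/N$. Therefore
\[
\E[S\mid V]=X,\qquad \|S-X\|_{L^2}^2=\frac1m\cdot\frac{m^2}N=t\longrightarrow0 .
\]
By Jensen's inequality, $\|X\|_{L^q}\leq\|S\|_{L^q}$. So by \eqref{eq:S},
$\|S-X\|_{L^q}$ stays bounded for every even $q$. The Cauchy--Schwarz inequality,
applied to the singular values, now gives
\[
\|S-X\|_{L^{2p}}^{2p}\leq\|S-X\|_{L^2}\,\|S-X\|_{L^{4p-2}}^{2p-1}\longrightarrow0 .
\]
Thus $\|X\|_{L^{2p}}$ and $\|S\|_{L^{2p}}$ have the same limit.
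\end{proof}

To pass from $X$ to $Z$ we put back the deterministic entry, a perturbation of
rank one. As in \cite{cn}, interlacing separates the first eigenvalue from the
others, whose rescaled distribution is
\[
\nu_n=\frac1{r^2-1}\sum_{i=2}^{r^2}\delta_{r^2\lambda_i}.
\]

\begin{theorem}\label{thm:spectrum}
Under \eqref{eq:standing} and \eqref{eq:growing}, the following hold.
\begin{enumerate}
\item For every $p\geq1$, $\E\int x^p\,d\nu_n\to\int x^p\,d\mu_y$.
\item We have $\lambda_1\geq t$ and, for every $p\geq1$,
$(\E\lambda_1^p)^{1/(2p)}\leq\sqrt t+O(r^{-1+1/(2p)})$.
\item Almost surely, $\nu_n$ converges weakly to $\mu_y$.
\item If $k\sim cn^d$ with $c>0$ and $0<d<2$, then $k\lambda_1\to b$ almost
surely.
\end{enumerate}
\end{theorem}

Only the first two items are needed for the entropy.

\begin{proof}
Proposition \ref{prop:moments}, used with $2p$ in place of $p$, gives
\begin{equation}\label{eq:top}
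\E\|X\|^{2p}\leq\big(\E\|X\|_{4p}^{4p}\big)^{1/2}=O(r).
\end{equation}
As $rM-X$ has rank one, \eqref{eq:weyl} applies in both directions and yields
\[
\|X\|_{2p}^{2p}-2\|X\|^{2p}\leq\sum_{i=2}^{r^2}(r^2\lambda_i)^p\leq\|X\|_{2p}^{2p}.
\]
Taking expectations and dividing by $r^2-1$ proves item 1. Item 2 follows from
$\sqrt t\leq\|M\|\leq\sqrt t+\|X\|/r$, Minkowski's inequality and \eqref{eq:top}.

Since $\mu_y$ has compact support, item 1 implies that $\E\nu_n\to\mu_y$ weakly.
If $\varphi$ is bounded and $1$-Lipschitz, then by \eqref{eq:mirsky} the integral
$\int\varphi(\sqrt x)\,d\nu_n$ is a Lipschitz function of $M$, with constant at
most $r/\sqrt{r^2-1}\leq2$. Lemma \ref{lem:conc}, applied to a countable family of
such $\varphi$ that determines weak convergence, proves item 3.

In item 4, $r\sqrt t$ is of order $n^{\min(d,1)-d/2}$, a positive power of $n$.
Item 2 with $p$ large therefore gives $\E\|M\|/\sqrt t\to1$. The function
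$\|M\|/\sqrt t$ has Lipschitz constant at most $t^{-1/2}\leq\sqrt N$, so
$\lambda_1/t\to1$ almost surely by Lemma \ref{lem:conc}. Finally, $kt\to b$.
\end{proof}

\begin{remark}
Theorem \ref{thm:spectrum} contains Theorems 3.4, 4.4 and 4.6 of \cite{cn}, where
item 4 is obtained in probability. For $k\sim cn$, that paper considers the
numbers $c^2n^2\lambda_i$ with $2\leq i\leq n^2$. By item 3, their limiting
distribution is $(1-c^2)\delta_0+c^2\mu_{c^2}$ if $c\leq1$, and the image of
$\mu_{1/c^2}$ under $x\mapsto c^2x$ if $c\geq1$. In both cases this is the free
Poisson law of parameter $c^2$.
\end{remark}

\begin{remark}
Item 2 gives $\E\lambda_1^p=t^p+o(t^p+r^{2-2p})$. Adding item 1, we find that under
\eqref{eq:standing} and \eqref{eq:growing},
\[
\E\Tr Z^p\sim t^p+r^{2-2p}\int x^p\,d\mu_y .
\]
This formula covers \cite[Proposition 3.1]{cn} and all the cases $d>0$ of
\cite[Proposition 4.1]{cn}. The subcases there record which of the two terms is
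larger.
\end{remark}

\section{The von Neumann entropy in all regimes}\label{sec:entropy}

We can now prove the main result. Its last assertion is
\cite[Theorem 5.1]{cn}. Write $\eta(x)=-x\log x$, with $\eta(0)=0$.

\begin{theorem}\label{thm:entropy}
Let $n\to\infty$, with $m\leq nk$ and $m/n\to b\in(0,\infty)$. In the following
formulas, $o(1)$ tends to zero almost surely and in $L^1$.
\begin{enumerate}
\item If $k$ is fixed and $\tau=b/k$, then
\[
H(Z)=\eta\Big(\tau+\frac{1-\tau}{k^2}\Big)
+(k^2-1)\,\eta\Big(\frac{1-\tau}{k^2}\Big)+o(1).
\]
\item If $k\to\infty$, at any rate, then
\begin{equation}\label{eq:entropy}
H(Z)=2\log r-\frac{r^2}{2\ell^2}+o(1).
\end{equation}
\end{enumerate}
In particular, for $m=n$ and $k\sim cn^d$ with $c>0$,
\[
H(Z)=o(1)+
\begin{cases}
\eta\big(\frac1c+\frac1{c^2}-\frac1{c^3}\big)
+(c^2-1)\,\eta\big(\frac1{c^2}-\frac1{c^3}\big)
 &\text{if } d=0\ (k=c\text{ an integer}),\\[3pt]
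2\log k &\text{if } 0<d<1,\\[3pt]
2\log k-\frac{c^2}2 &\text{if } d=1,\ c<1,\\[3pt]
2\log n-\frac1{2c^2} &\text{if } d=1,\ c\geq1,\\[3pt]
2\log n &\text{if } d>1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Item 1 follows from Theorem \ref{thm:fixed}, the continuity of $\eta$ and the
bound $0\leq H(Z)\leq2\log k$.

For item 2, note that $s\mapsto\eta(s^2)$ is $2$-Lipschitz on $[0,1]$. By
\eqref{eq:mirsky} and Cauchy--Schwarz, $H(Z)=\sum_{i\leq r^2}\eta(s_i(M)^2)$ is a
Lipschitz function of $M$ with constant at most $2r\leq2\sqrt N$. By Lemma
\ref{lem:conc}, it suffices to prove \eqref{eq:entropy} for the numbers
$\E H(Z)$. Passing to subsequences, we may assume that $r^2/\ell^2\to y$.

Since $\sum_i\lambda_i=1$,
\[
2\log r-H(Z)=\lambda_1\log(r^2\lambda_1)+(1-r^{-2})\int x\log x\,d\nu_n .
\]
As $r^{-2}\leq\lambda_1\leq1$, the first term lies between $0$ and
$2\lambda_1\log r$. Item 2 of Theorem \ref{thm:spectrum}, with $p=1$, gives
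$\E\lambda_1=O(t+1/r)=O(1/r)$, so the mean of this term tends to zero. By item 1
of the same theorem, the measures $\E\nu_n$ converge weakly to $\mu_y$ and have
bounded second moments. Hence
\[
\E\int x\log x\,d\nu_n\longrightarrow\int x\log x\,d\mu_y=\frac y2
\]
by \eqref{eq:page}. This proves \eqref{eq:entropy}.

In the last assertion, the case $d=0$ is item 1 with $\tau=1/c$. For $d>0$, use
\eqref{eq:entropy}: the ratio $r/\ell$ tends to $\min(c,1/c)$ if $d=1$, and to $0$
otherwise.
\end{proof}

The proof shows why $d=0$ and $d=1$ are the only exponents for which the defect
$2\log r-H(Z)$ can have a positive limit. For fixed $k\geq2$, the deterministic
entry of $M$ keeps a positive share of the total weight. When $k$ grows, that
share vanishes, and \eqref{eq:entropy} is Page's asymptotic value \cite{page} for
a random pure state on $\C^{n^2}\otimes\C^{k^2}$. A defect then survives exactly
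when $n$ and $k$ are of the same order.

\end{document}
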